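# Which Families Can One Oracle Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a sequence of families of languages, the repertoire of an oracle records which of the families are learnable with it. It is shown that a class of sets consists of all repertoires for some sequence of uniformly recursive families iff it is analytic and has a least and a greatest member. This holds for finite learning and for learning in the limit from text. With uniformly r.e. families it holds for noisy text and noisy informant as well. Furthermore, it is $\Pi^1_1$-complete whether finite learning of a uniformly recursive family requires the halting problem.

## 1 Introduction

Knowledge given to a learner for one task often helps with others. Sometimes this is unavoidable: every oracle which makes a first family of languages learnable also makes a second one learnable. More involved dependencies are conceivable. An oracle for the first family might have to learn one of two further families, or infinitely many from a list, without any particular one being forced. This paper asks which systems of dependencies can occur.

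The theory of inference degrees [6, 12] compares oracles by what they allow a learner to do. Stephan [15] carried it over to noisy data and to the uniformly recursive families of Angluin [1]. He showed that for finite learning of such families, the power of an oracle depends only on which functions approximable from below it majorizes [15, Theorem 5.4]. On r.e. oracles the resulting order is Turing reducibility, and the greatest degree consists of the oracles which compute the halting problem $K$ [15, Corollary 5.5].

One might therefore expect the dependencies to be simple. There are only countably many uniformly recursive families, and $K$ suffices for each of them if any oracle does. Moreover, learnability under the standard criteria is an arithmetical property [2].

It turns out that every system of dependencies occurs, subject only to the obvious restrictions. For example, there are families indexed by the rationals such that a nonempty set of rationals describes what some oracle learns iff it is not well-ordered. Nor can dependencies be tested on simple oracles: some family is learnable with an oracle which does not compute $K$, although every hyperarithmetic oracle which learns it computes $K$.

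The question does not seem to have been studied before, and the closest earlier results belong to recursion theory. Cole and Simpson [4] found $\Pi^1_1$-complete index sets for Muchnik reducibility between $\Pi^0_1$ classes. Greenberg, Harrison-Trainor, Patey and Turetsky [9, Theorem 1.6] turn a recursive linear order into a co-r.e. set which is computable from all its infinite subsets iff the order is well-founded. So the coding of well-foundedness into the behaviour of a co-r.e. set is already in their work. Theorem 3.1 below goes further in three ways which are needed here. It treats all oracles which bound the gaps of the set, it determines these oracles exactly, and it assigns to each of them which does not compute $K$ a unique path of a prescribed tree.

**Definition 1.1** A *learner* with oracle $A$ is a total $A$-recursive function which maps finite sequences of data to indices $e$ of r.e. sets $W_e$ or to the symbol "?".

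The *informant* for $L$ is its characteristic function. A *text* for $L$ lists exactly the elements of $L$, possibly with pauses $\#$. Following [15], a *noisy text* lists each element of $L$ infinitely often and has only finitely many entries outside $L\cup\{\#\}$. A *noisy informant* lists, for each $x$, the pair $(x,L(x))$ infinitely often and the pair $(x,1-L(x))$ finitely often.

A family is in $\mathrm{FinInf}[A]$ or $\mathrm{FinTxt}[A]$ if some learner with oracle $A$ makes, on the informant or on any text for any member, exactly one guess, and this guess is correct. It is in $\mathrm{LimTxt}[A]$, $\mathrm{NoisyTxt}[A]$ or $\mathrm{NoisyInf}[A]$ if some such learner converges to a correct index on every text, noisy text or noisy informant for any member.

**Definition 1.2** Let $\mathrm I$ be one of these five criteria and let $\mathcal L_0,\mathcal L_1,\ldots$ be families. The *repertoire* of $A$ is
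$$R(A)=\{n:\mathcal L_n\in \mathrm I[A]\},$$
and the *repertoire class* of the sequence is $\{R(A):A\subseteq\omega\}$. A sequence of uniformly recursive (uniformly r.e.) families is *effective* if a decision procedure (an enumeration procedure) for $\mathcal L_n$ can be computed from $n$.

The notation follows Rogers [13] and Soare [14]. In particular $A'$ is the jump of $A$, $A\oplus B$ is the join, and $K_s$ is the part of $K$ enumerated by stage $s$. The prefix relation is written $\preceq$. A *tree* is a subset $T$ of $\omega^{<\omega}$ closed under prefixes, and $[T]$ is the set of its infinite paths. A nonempty class $P\subseteq 2^\omega$ is *analytic* if it is a continuous image of $\omega^\omega$; the range of a Borel map on $2^\omega$ is analytic [11]. The class is $\Sigma^1_1$ if it is the projection of the paths of a recursive tree on $2\times\omega$.

Section 2 translates learning into a problem about the growth of functions. Section 3 contains the main construction. Section 4 classifies the repertoire classes for finite learning and draws consequences. Section 5 obtains the same classification for noisy inference and for learning in the limit.

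## 2 Learning and Majorizing

Most of the criteria quantify over all presentations of a language. The locking sequences of Blum and Blum [3] remove this quantifier. Call $\sigma$ *stable* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in(L\cup\{\#\})^*$.

**Theorem 2.1** *For each of the five criteria $\mathrm I$, the statement $\mathcal L\in\mathrm I[A]$ is an arithmetical relation between $A$ and an index of the uniformly r.e. family $\mathcal L$.*

**Proof:** For FinInf the definition is already arithmetical. This also covers NoisyInf, since $\mathrm{NoisyInf}[A]=\mathrm{FinInf}[A']$ by [15, Corollary 2.2].

Next, $\mathcal L\in\mathrm{FinTxt}[A]$ iff there is an $A$-r.e. set of pairs $(D,e)$, with $D$ finite, such that for every $L\in\mathcal L$ some pair has $D\subseteq L$ and all such pairs have $W_e=L$. Given a learner, collect the data sets on which it makes its first guess, together with these guesses. Given the pairs, wait until the data include one of the sets $D$.

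For LimTxt, call $\sigma$ *admissible* for $L$ if $\sigma\in(L\cup\{\#\})^*$. For NoisyTxt, call every string admissible. In both cases $\mathcal L\in\mathrm I[A]$ iff some learner $M$ with oracle $A$ satisfies the following arithmetical condition:

> For every $L\in\mathcal L$ there is an admissible string which is stable on $L$, and $M$ outputs an index of $L$ on every such string.

A successful learner satisfies the condition. Admissible stable strings exist by the locking sequence argument (see [3] and [15, Section 3]), and each of them extends to a presentation of $L$ on which the guess never changes again.

Conversely, let $M$ satisfy the condition and fix an effective list of all pairs $(\sigma,k)$. A pair *passes* on input $w_0\ldots w_n$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in\{w_k,\ldots,w_n,\#\}^*$ of length at most $n$. For LimTxt require also $k=0$ and $\sigma\in\{w_0,\ldots,w_n,\#\}^*$. The new learner outputs $M(\sigma)$ for the first passing pair among the first $n$ pairs, and "?" if there is none.

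On a presentation of $L\in\mathcal L$, every pair either passes for almost all $n$ or fails for almost all $n$. Some pair is of the first kind, and for each such pair $\sigma$ is admissible and stable on $L$. So the new learner converges to an index of $L$. ∎

A total function $f$ is *approximable from below* if $\{(x,y):y<f(x)\}$ is r.e. An oracle $A$ *majorizes* $f$ if some $A$-recursive $h$ satisfies $h(x)\ge f(x)$ for all $x$. The next fact is essentially contained in the proof of [15, Theorem 5.4]. The version given here will be used again in Section 5.

**Theorem 2.2** *Let $\mathrm I$ be* FinInf *or* FinTxt*. From an approximation of $f$ from below one can compute a uniformly recursive family which is in $\mathrm I[A]$ iff $A$ majorizes $f$.*

**Proof:** Put $V_x=\{\langle x,z\rangle:z\in\omega\}$ and
$$\mathcal V_f=\{V_x:x\in\omega\}\cup\{V_x-\{\langle x,y\rangle\}:y<f(x)\}.$$
This family is uniformly recursive: let the index $(x,y,s)$ denote $V_x-\{\langle x,y\rangle\}$ if $y<f(x)$ is known at stage $s$, and $V_x$ otherwise.

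Given $h\ge f$, a learner reads the informant until it finds an element, which reveals $x$. It continues until it has seen the data on all $\langle x,y\rangle$ with $y<h(x)$. Then it knows the set.

Conversely, run a finite learner on the informant for $V_x$ until it guesses. Let $h(x)$ exceed every $y$ for which the datum on $\langle x,y\rangle$ has been read. The learner makes the same guess on $V_x-\{\langle x,h(x)\rangle\}$. So this set is not in $\mathcal V_f$, and $h(x)\ge f(x)$.

For FinTxt the same arguments apply to $\{L\oplus\overline L:L\in\mathcal V_f\}$. ∎

Say that $A$ *bounds* an infinite set $Y$ if there is an $A$-recursive $h$ such that $Y$ meets the interval $(m,h(m)]$ for every $m$. This means that $A$ majorizes
$$f_Y(m)=\min\{x\in Y:x>m\}.$$
If $Y$ is co-r.e., then $f_Y$ is approximable from below. So every infinite co-r.e. set yields a family which is learnable with exactly the oracles which bound the set.

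## 3 Oracles From Trees

A *sector* of a tree $T$ is an infinite recursive set $U\subseteq T$ which contains, with each node, all its extensions in $T$. A path *meets* $U$ if one of its prefixes is in $U$.

The following construction combines three known devices. A tree is copied while the jump is forced along all its paths, as in Harrington's method presented by Gerdes [7, Lemma 3.5]. Large numbers are discarded when $K$ changes, as in Dekker's construction of hypersimple sets [5]. One branch is preserved at the expense of the others, as in Sacks' Splitting Theorem (see [14]). The point is that at most one branch survives each such action. An oracle which knows that two branches survive can therefore predict the enumeration of $K$.

**Theorem 3.1** *Let $T$ be an infinite recursive tree. There are sets $Z_p$ for $p\in[T]$ and infinite co-r.e. sets $Q_U$ for the sectors $U$ of $T$ such that:*

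(a) *$Z_p'\equiv_T Z_p\oplus K\equiv_T p\oplus K$. In particular $K\not\le_T Z_p$.*

(b) *If $p\ne q$ then $K\le_T Z_p\oplus Z_q$.*

(c) *$A$ bounds $Q_U$ iff $K\le_T A$ or $Z_p\le_T A$ for some $p\in[T]$ which meets $U$.*

*A co-r.e. index of $Q_U$ can be computed from decision procedures for $T$ and $U$.*

**Proof:** Let $\tau_0,\tau_1,\ldots$ be a recursive enumeration of $T$ without repetitions in which every node comes after its proper prefixes.

*Construction.* At the end of stage $s$ there are nonempty *blocks* $B_{0,s},\ldots,B_{l_s,s}\subseteq\{0,\ldots,s\}$ with $\max B_{i,s}<\min B_{i+1,s}$. Some indices $j\le l_s$ are *marked*. For $j\le l_s$ write
$$Z_{j,s}=\bigcup\{B_{i,s}:\tau_i\preceq\tau_j\}.$$
At stage $0$ let $l_0=0$ and $B_{0,0}=\{0\}$, with no index marked. At stage $s+1$ an index $j\le l_s$ *requires attention* if one of the following holds:

- (i) $j$ is unmarked and there is $k\le l_s$ with $\tau_j\preceq\tau_k$ such that, for $e=|\tau_j|$, the computation $\varphi_e^{Z_{k,s}}(e)$ halts within $s$ steps and makes no query above $\max Z_{k,s}$.
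- (ii) $j\in K_{s+1}-K_s$.

If some index requires attention, the least such $j$ *acts*. If (i) holds for $j$, take the least $k$, mark $j$ and put
$$B_{j,s+1}=\bigcup\{B_{i,s}:\tau_j\preceq\tau_i\preceq\tau_k\}.$$
Whether or not (i) holds, all blocks and marks with index greater than $j$ are then cancelled. If no index requires attention, let $j=l_s$.

In either case the stage ends by putting $l_{s+1}=j+1$ and $B_{j+1,s+1}=\{s+1\}$, with $j+1$ unmarked. Everything else stays as it was.

*Convergence.* Suppose that from some stage on no index below $j$ acts. Then $l_s$ reaches $j$ and never falls below $j$ again, and block $j$ is never cancelled again. After this, $j$ acts at most once by (i) and at most once by (ii). By induction every index acts only finitely often. So the marks converge, and $B_{j,s}$ and $Z_{j,s}$ have limits $B_j$ and $Z_j$. All these limits are uniformly recursive in $K$. Define
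$$Z_p=\bigcup\{B_j:\tau_j\prec p\},\qquad Q_U=\bigcup\{B_j:\tau_j\in U\},\qquad Q=Q_T.$$

A number $x$ is first put into a block at stage $x$, and once it is in no block it never returns. If it moves from block $i$ to block $j$, then $\tau_j\prec\tau_i$, so it moves only finitely often. Since $U$ is closed under extensions,
$$x\in Q_U\iff(\forall s\ge x)(\exists j\le l_s)\,[x\in B_{j,s}\wedge\tau_j\in U].$$
Thus $Q_U$ is co-r.e., uniformly in $T$ and $U$. It is infinite because $U$ is.

*Chains.* Let $C_x=Z_{l_x,x}$. This finite set is computable from $x$ and has maximum $x$. For all $s$ and $i\le l_s$,
$$x\in Z_{i,s}\ \Rightarrow\ Z_{i,s}\cap[0,x]=C_x.\tag{1}$$
This follows by induction on $s$. With $j$ as in stage $s+1$, the sets $Z_{i,s+1}$ for $i<j$ are unchanged, and $Z_{j,s+1}$ is either $Z_{j,s}$ or $Z_{k,s}$. The remaining set $Z_{j+1,s+1}=C_{s+1}$ arises from one of these by adding $s+1$.

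Call two numbers $x<y$ *linked* if $x\in C_y$, and call a set a *chain* if any two of its elements are linked. Being linked is a recursive relation which does not depend on the stage. By (1), distinct numbers $x\in B_{i,s}$ and $y\in B_{j,s}$ are linked iff $\tau_i$ and $\tau_j$ are comparable. In particular every block is a chain at every stage. Passing to the limit gives $Z_p\cap[0,x]=C_x$ for all $x\in Z_p$.

*Computing $K$.* The central property of the construction is the following.

> $(*)$ If $u\le_T A$ is total and $Q\cap(m,u(m)]$ is not a chain for any $m$, then $K\le_T A$.

Given $n$, use $A$ to find a stage $s$ with $n\le l_s$ and $u(\max B_{n,s})\le s$. Such a stage exists because $B_{n,s}$ converges. There are two unlinked numbers $x,y\in Q$ in $(\max B_{n,s},s]$. At stage $s$ both lie in blocks with index greater than $n$.

Assume that $t+1>s$ is the first later stage at which some $j\le n$ acts. Blocks $0,\ldots,n$ do not change between stages $s$ and $t$. So at stage $t$ the numbers $x$ and $y$ still lie in blocks with index greater than $n$, and these blocks are cancelled at stage $t+1$. As $x$ and $y$ are in $Q$, both must enter $B_{j,t+1}$. This is impossible, because $B_{j,t+1}$ is a chain.

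Hence no index $j\le n$ acts after stage $s$, and $l_t\ge n$ for all $t\ge s$. By (ii), $n$ does not enter $K$ after stage $s$. So $K(n)=K_s(n)$, which proves $(*)$.

(a): Fix $e$ and let $\tau_j$ be the prefix of $p$ of length $e$. It is shown that $e\in Z_p'$ iff $j$ is marked in the limit.

Suppose that $j$ receives its permanent mark at stage $s+1$ by means of $k$. No smaller index acts afterwards, so $Z_j=Z_{k,s}$. This set agrees with $Z_p$ up to its maximum, and therefore $\varphi_e^{Z_p}(e)$ halts.

Conversely, suppose that this computation halts. Choose $k$ with $\tau_j\preceq\tau_k\prec p$ such that no query exceeds $\max Z_k$. If $j$ were unmarked in the limit, it would require attention at almost all stages. Then some index $i\le j$ would act infinitely often, which is impossible.

Thus $Z_p'\le_T p\oplus K$. Further $p\le_T Z_p\oplus K$, since $\tau_j\prec p$ iff $B_j\subseteq Z_p$. Together with $Z_p\oplus K\le_T Z_p'$ this gives the equivalences. Finally, $K\le_T Z_p$ would imply $Z_p'\le_T Z_p$.

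(b): The set $Z_p\cap Z_q$ is finite. Any $x\in Z_p-Z_q$ and $y\in Z_q-Z_p$ lie in blocks of incomparable nodes and are therefore unlinked. With oracle $Z_p\oplus Z_q$ one finds such a pair above any given $m$. So $(*)$ applies.

(c): The oracle $K$ computes $Q_U$ and hence bounds it. If $p$ meets $U$, then almost all elements of the infinite set $Z_p$ are in $Q_U$, so $Z_p$ bounds $Q_U$.

For the other direction let $A$ bound $Q_U$ via $h$, and assume $K\not\le_T A$. Put $m_0=0$, $m_{i+1}=h(m_i)$ and $J_i=(m_i,m_{i+1}]$. Every $J_i$ meets $Q_U$, and $m_i\ge i$. A *thread from $k$ to $k'$* is a chain $x_k<\ldots<x_{k'}$ with $x_i\in Q_U\cap J_i$ for all $i$. Infinite threads from $k$ are defined in the same way.

For given $k\le k'$ there are only finitely many candidates for a thread, and $Q_U$ is co-r.e. So the set of pairs $k\le k'$ without a thread is r.e. in $A$. For each such pair, $Q\cap(m_k,m_{k'+1}]$ is not a chain. If every $k$ were the first component of such a pair, $(*)$ would give $K\le_T A$. Hence there is a $k$ from which threads of every finite length start. Fix this $k$. By König's Lemma there is an infinite thread from $k$.

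The elements of an infinite thread lie in infinitely many blocks, whose nodes are pairwise comparable and belong to $U$. So the thread is contained in $Z_p$ for some path $p$ which meets $U$. If two infinite threads from $k$ gave different paths, then as in (b) almost every $J_i$ would contain two unlinked elements of $Q$. Again $(*)$ would give $K\le_T A$. So all infinite threads from $k$ give the same path $p$.

It remains to compute $Z_p$ from $A$. Given $z$, fix $i\ge k$ with $m_i\ge z$. Every infinite thread from $k$ satisfies $C_{x_i}(z)=Z_p(z)$. By König's Lemma there is $k'\ge i$ such that every thread from $k$ to $k'$ satisfies this equation. Now search for some $k'\ge i$ and some stage in the enumeration of $\overline{Q_U}$ at which all candidates for a thread from $k$ to $k'$ which are not yet excluded agree on $C_{x_i}(z)$. This search is recursive in $A$ and terminates. Initial parts of an infinite thread are never excluded, so the common value is $Z_p(z)$. ∎

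## 4 Repertoires for Finite Learning

By Theorem 3.1, an oracle which bounds $Q$ without computing $K$ selects one path of $T$. The sectors allow different families to read different information from this path. This gives the main result.

**Theorem 4.1** *Consider* FinInf *or* FinTxt *and let $P\subseteq2^\omega$.*

(a) *$P$ is the repertoire class of a sequence of uniformly recursive families iff $P$ is analytic and has a least and a greatest member under inclusion.*

(b) *If $\emptyset,\omega\in P$, then $P$ is the repertoire class of an effective sequence of uniformly recursive families iff $P$ is $\Sigma^1_1$.*

**Proof:** $(\Rightarrow)$: By Theorem 2.1 the map $A\mapsto R(A)$ is Borel, so its range is analytic. For an effective sequence the relation $X=R(A)$ is arithmetical, so the range is $\Sigma^1_1$. The least repertoire is $R(\emptyset)$. To obtain the greatest, choose a successful oracle for each family which has one and take the join of these oracles.

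$(\Leftarrow)$: Assume first that $\emptyset,\omega\in P$. It suffices to find a recursive tree $T$ and sectors $U_0,U_1,\ldots$ such that
$$P=\{X_p:p\in[T]\},\quad\text{where }X_p=\{n:p\text{ meets }U_n\}.\tag{2}$$
Indeed, by Theorem 2.2 there are families $\mathcal L_n$ which are learnable with exactly the oracles bounding $Q_{U_n}$. By Theorem 3.1,
$$R(A)=\begin{cases}\omega&\text{if }K\le_T A;\\ X_p&\text{if }K\not\le_T A\text{ and }Z_p\le_T A;\\ \emptyset&\text{otherwise.}\end{cases}$$
In the second case $p$ is unique by Theorem 3.1 (b). By Theorem 3.1 (a) every path occurs, namely for $A=Z_p$. So the repertoire class is $P$. If the sectors are uniformly recursive, the sequence is effective.

When checking (2), note that $T$ and the $U_n$ are automatically infinite, because $\omega\in P$.

*The $\Sigma^1_1$ case.* Let $P$ be the projection of the paths $(X,w)$ of a recursive tree on $2\times\omega$. Code this tree as a tree $T$ on $\omega$ by $p(i)=2w(i)+X(i)$. Then the uniformly recursive sets
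$$U_n=\{\tau\in T:|\tau|>n\text{ and }\tau(n)\text{ is odd}\}$$
satisfy (2).

*The analytic case.* Let $P$ be the range of a continuous map $F:\omega^\omega\to2^\omega$. Here $F$ need not be effective, so each sector may use only finitely much information about it.

Call a string $\nu\in\omega^{<\omega}$ and a binary string $\alpha$ *compatible* if some $q\succ\nu$ has $F(q)\succ\alpha$. In a compatible pair, either string can be extended by one symbol so that the pair stays compatible.

Let $T$ be the tree of all finite sequences of nonempty binary words, where words are coded by numbers. Starting with empty $\nu$ and $\alpha$, process such a sequence word by word as follows.

> For each bit $b$ of the current word $v$, append $b$ to $\alpha$ if this keeps the pair compatible, and append $1-b$ otherwise.
>
> At the end of $v$, append $|v|-1$ to $\nu$ if this keeps the pair compatible. Otherwise append the least number which does.

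Let $U_n$ consist of the nodes for which the resulting $\alpha$ has length greater than $n$ and $\alpha(n)=1$. This set is closed under extensions. The bit $\alpha(n)$ depends only on the first $n+1$ input bits and the word boundaries between them. There are finitely many possibilities for these, so $U_n$ is given by a finite table and is recursive.

Along a path $p$, the strings $\nu$ converge to some $q\in\omega^\omega$ and the strings $\alpha$ converge to $X_p$. As they are always compatible, continuity gives $X_p=F(q)\in P$. Conversely, given $q$, cut $F(q)$ into words of lengths $q(0)+1,q(1)+1,\ldots$ On the resulting path $p$ no symbol is ever replaced, so $X_p=F(q)$. This proves (2).

*Arbitrary least and greatest members.* Let $P$ be analytic with least member $S$ and greatest member $G$. Realize $P\cup\{\emptyset,\omega\}$ as above. For $n\in S$ replace $\mathcal L_n$ by a family with only one member. For $n\notin G$ replace it by Gold's family [8], which consists of $\omega$ and all finite sets and is not learnable under any of the five criteria with any oracle. Each repertoire $X$ becomes $(X\cup S)\cap G$, and this operation maps $P\cup\{\emptyset,\omega\}$ onto $P$. ∎

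The example from the introduction is the case where $P$ consists of $\emptyset$ and the sets of rationals which contain an infinite descending sequence.

The simplest dependencies involve only two families, and the theorem describes them completely. The following corollaries hold for both FinInf and FinTxt.

**Corollary 4.2** *A relation $\sqsubseteq$ on $\omega$ is a $\Pi^1_1$ preorder iff there is an effective sequence of uniformly recursive families such that*
$$n\sqsubseteq m\iff\text{every oracle which learns }\mathcal L_m\text{ also learns }\mathcal L_n.$$

**Proof:** The right-hand side defines a preorder, which is $\Pi^1_1$ by Theorem 2.1. Conversely, the class $P$ of all sets closed downwards under a $\Pi^1_1$ preorder is $\Sigma^1_1$ and contains $\emptyset$ and $\omega$. Further $n\sqsubseteq m$ iff every member of $P$ which contains $m$ contains $n$. Apply Theorem 4.1 (b). ∎

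Even a single family can behave in a complicated way. Say that a family *requires $K$* if it is learnable with exactly the oracles $A\ge_T K$.

**Corollary 4.3**

(a) *The set of indices of uniformly recursive families which require $K$ is $\Pi^1_1$-complete.*

(b) *Some uniformly recursive family does not require $K$, although a hyperarithmetic oracle learns it iff it computes $K$.*

(c) *There are a uniformly recursive family and a nonarithmetical set $Z\not\ge_T K$ such that $A$ learns the family iff $A\ge_T K$ or $A\ge_T Z$.*

**Proof:** Let $\mathcal L_T$ be the family belonging to $Q_T$. By Theorem 3.1 it requires $K$ iff $T$ has no infinite path.

(a): The set is $\Pi^1_1$ by Theorem 2.1. There is a uniformly recursive sequence of trees for which having no path is $\Pi^1_1$-complete [13]. Adding all strings of length at most one makes these trees infinite without changing their paths. The passage from $T$ to $\mathcal L_T$ is effective.

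(b): Take Kleene's recursive tree which has paths but no hyperarithmetic path [13]. If $Z_p\le_T A$ then $p\le_T A\oplus K$, so $A$ is not hyperarithmetic.

(c): Take a recursive tree whose only path $p$ is not arithmetical [10, 13], and let $Z=Z_p$. ∎

For r.e. $A$, the inference degree of $A$ is below that of $B$ iff $A\le_T B$ [15, Corollary 5.5]. Apart from the unavoidable exception $B\ge_T K$, continuum many oracles behave in the same way.

**Corollary 4.4** *Let $T=\omega^{<\omega}$ and consider the inference degrees for finite learning of uniformly recursive families. The degree of $Z_p$ is below that of $B$ iff $Z_p\le_T B$ or $K\le_T B$. So there are $2^{\aleph_0}$ degrees, none of them the greatest, any two of which have only the greatest degree as a common upper bound.*

**Proof:** The condition is sufficient since the oracles above $K$ form the greatest degree. Conversely, let the degree of $Z_p$ be below that of $B\not\ge_T K$. For each $\tau\prec p$, apply Theorem 3.1 (c) to the sector of all extensions of $\tau$. It shows that $B$ computes $Z_q$ for some $q\succ\tau$. By Theorem 3.1 (b) this $q$ does not depend on $\tau$, so $q=p$. The last statement now follows from Theorem 3.1 (a) and (b). ∎

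## 5 Noisy Inference and Learning in the Limit

Oracles do not help to learn uniformly recursive families from noisy text [15, Theorem 5.2]. Neither do they help with noisy informant, because $\mathrm{NoisyInf}[A]=\mathrm{FinInf}[A']$ and every jump is in the greatest degree for finite learning. For uniformly r.e. families, however, all the dependencies of Section 4 return.

**Theorem 5.1** *Let $f$ be a total function with positive values and let $G_f=\{\langle x,y\rangle:y<f(x)\}$.*

(a) *If $G_f$ is r.e., there is a uniformly r.e. family which is in $\mathrm{NoisyTxt}[A]$ iff $A$ majorizes $f$.*

(b) *If $G_f$ is r.e. in $K$, there is a uniformly r.e. family which is in $\mathrm{NoisyInf}[A]$ iff $A'$ majorizes $f$.*

(c) *If $G_f$ is r.e. in $K$, there is a uniformly recursive family which is in $\mathrm{LimTxt}[A]$ iff $A'$ majorizes $f$.*

*In each case the family can be computed from an index of $G_f$.*

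**Proof:** (a): The family consists of $G_f$ and all sets $V_x$. Given $h\ge f$, the learner ignores pauses and works as follows.

> Let the last datum be in $V_x$ and take the longest final segment of the input which lies in $V_x$. Guess $V_x$ if this segment contains $\langle x,h(x)\rangle$, and guess $G_f$ otherwise.

On a noisy text for $V_x$, the number $\langle x,h(x)\rangle$ appears after the last incorrect datum, and from then on the guess is $V_x$. On a noisy text for $G_f$, both $\langle0,0\rangle$ and $\langle1,0\rangle$ appear after the last incorrect datum. From then on the segment contains only elements of $G_f$, so the guess is $G_f$.

Conversely, let $M$ learn the family and fix $\sigma$ stable on $G_f$. Then $M(\sigma)$ is an index of $G_f$. Since $\sigma$ can be continued by elements of $V_x$ to a noisy text for $V_x$, a search finds $\tau\in V_x^*$ with $M(\sigma\tau)\ne M(\sigma)$. Some entry of $\tau$ is outside $G_f$. So the largest $y$ with $\langle x,y\rangle$ in $\tau$ is at least $f(x)$.

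For (b) and (c) fix a recursive predicate $H$ with
$$y<f(x)\iff(\exists s)(\forall t)\,H(x,y,s,t).$$

(b): The family $\mathcal V_f$ from Theorem 2.2 is now uniformly r.e. For the index $(x,y,s)$ enumerate $V_x-\{\langle x,y\rangle\}$, and add $\langle x,y\rangle$ if some $t$ with $\neg H(x,y,s,t)$ is found. The two learning arguments in Theorem 2.2 did not use the approximation of $f$. So $\mathcal V_f\in\mathrm{FinInf}[A']=\mathrm{NoisyInf}[A]$ iff $A'$ majorizes $f$.

(c): The family consists of all $V_x$ and of finite sets $E_{x,y,s}$. The set $E_{x,y,s}$ contains $\langle x,0\rangle,\ldots,\langle x,y\rangle$. If there is a $t$ with $\neg H(x,y,s,t)$, it also contains $\langle x+1,t\rangle$ for the least such $t$. This family is uniformly recursive. Its members properly contained in $V_x$ are exactly the sets $\{\langle x,z\rangle:z\le y\}$ with $y<f(x)$.

Let $h\ge f$ be recursive in $A'$, with an $A$-recursive approximation $h_n$. Let $D$ be the set of data seen in $n$ steps. The learner guesses $V_x$ if $\langle x,h_n(x)\rangle\in D\subseteq V_x$. If there is no such $x$, it guesses $D$, using one fixed index for each finite set. This learner converges correctly on every member of the family.

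Conversely, let $M$ learn the family with oracle $A$. With $A'$ one finds a string $\sigma$ over $V_x\cup\{\#\}$ which is stable on $V_x$, and $M(\sigma)$ is then an index of $V_x$. Let $h(x)$ be the largest $z$ with $\langle x,z\rangle$ in $\sigma$, or $0$ if there is none. Then $M$ fails on $\{\langle x,z\rangle:z\le h(x)\}$. So this set is not in the family, and $h(x)\ge f(x)$. ∎

**Theorem 5.2** *Theorem 4.1 and Corollary 4.2 also hold for* LimTxt *with uniformly recursive families, and for* NoisyTxt *and* NoisyInf *with uniformly r.e. families.*

**Proof:** The conditions are necessary by Theorem 2.1, exactly as before. For NoisyTxt their sufficiency follows by using Theorem 5.1 (a) in place of Theorem 2.2.

For the other two criteria relativize Theorem 3.1 to $K$. Condition (i) then uses the oracle $Z_{k,s}\oplus K$, with the bound on queries applying to $Z_{k,s}$. Condition (ii) uses a $K$-recursive enumeration of $K'$. The resulting sets $Q_U$ are co-r.e. in $K$, and the sets $Y_p=Z_p\oplus K$ have the following properties:

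- $K'\not\le_T Y_p$, and $K'\le_T Y_p\oplus Y_q$ whenever $p\ne q$.
- An oracle $B\ge_T K$ bounds $Q_U$ iff $K'\le_T B$ or $Y_p\le_T B$ for some path $p$ which meets $U$.

For $P$ containing $\emptyset$ and $\omega$, choose $T$ and the sectors $U_n$ as in (2). Theorem 5.1 (b) or (c) gives families $\mathcal L_n$ which are learnable with $A$ iff $A'$ bounds $Q_{U_n}$. So $R(A)=\omega$ if $K'\le_T A'$. Otherwise $R(A)=X_p$ if $Y_p\le_T A'$, and $R(A)=\emptyset$ if there is no such $p$.

By Friedberg's Jump Inversion Theorem (see [14]), every set above $K$ is Turing equivalent to a jump. So for each path $p$ there is an $A$ with $A'\equiv_T Y_p$, and this oracle has repertoire $X_p$. Hence the repertoire class is $P$. The remaining steps of Theorem 4.1 and Corollary 4.2 are unchanged. ∎
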